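# Learning Model Predictive Control for Regular Nonconvex Tasks. Generic Convergence, and Local Optimality through Nearby Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli is analyzed without convexity and without assuming that its iterates converge. The dynamics and the stage cost are $C^2$, the cost has quadratic growth, and the input constraints are polyhedral. A trajectory is called regular if it avoids the boundary of the state constraints and its linearization is controllable through the unsaturated inputs in $N-1$ steps, where $N$ is the horizon. We show that every regular limit trajectory satisfies the first-order conditions of the infinite horizon problem. If the limit trajectories are regular and these conditions propagate uniquely and nonsingularly in time, then the iterates converge for almost every initial state. For every horizon there is an example in which the limit is a saddle. Under the same hypotheses, however, the limit is a strict local minimizer when the task is also repeated from nearby states in all directions. For a class of unconstrained systems, which includes discretized mechanical systems with $N=3$, the hypotheses on the limit hold automatically and finitely many restart states suffice.

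## I. INTRODUCTION

A controller that executes one task many times can use its past trajectories to plan better ones. In the LMPC of Rosolia and Borrelli [1], the stored states form the terminal set of a predictive controller and the recorded costs-to-go form its terminal cost. Feasibility is preserved and the iteration cost never increases. It is harder to say what is learned in the limit.

In [1, Theorem 3] the problem is assumed strictly convex, the iterates are assumed to converge, and the limit is assumed interior to its one-step predecessor and successor sets. The conclusion is optimality on every finite interval with fixed endpoints. A convex safe set for linear systems was introduced in [2]. In [3], infinite horizon optimality of a fixed point was obtained for constrained linear-quadratic problems under a linear independence constraint qualification (LICQ). For a related nonlinear scheme, the authors of [4] showed that an assumed limit is optimal on intervals of length $N$. The rollout interpretation in [5] gives cost improvement in great generality. Changing initial states are used in [3] and [6] to enlarge the domain of the controller. In [7], several routes are explored in order to find the best of their limiting costs.

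In this paper we study the limit for nonconvex problems. The remark after [1, Theorem 3] suggests that it is locally optimal whenever local solutions are strict. We show that this is false. A trajectory can be optimal on every interval of length $N$ and still admit a descent direction on a much longer interval. We also show that the failure can be removed without lengthening the horizon. Trajectories that start near the nominal one fill the safe set around it, and the $N$-step comparisons made by the controller then enforce second-order optimality over the infinite horizon.

We make three contributions, all for $C^2$ data, a stage cost with quadratic growth and polyhedral input constraints. First, every regular limit trajectory is an extremal (Theorem 1). If the limit trajectories are regular, twisted and unbranched, as defined in Section II, the iterates converge for almost every initial state (Theorem 2). Second, under the same hypotheses, restarts from nearby states in all directions make the limit a strict local minimizer (Theorem 3). This is the main result. For a class of unconstrained systems it holds for every initial trajectory, with finitely many restart states (Theorem 4). Third, the restarts cannot be omitted, whatever the horizon (Theorem 5). Unlike [1], we require differentiability, quadratic growth, and state constraints that are inactive along the limit. Input constraints may be active, and strict complementarity is not assumed.

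Several ingredients are borrowed. Lemma 1 rests on the Lyapunov argument of [1], and the matching of multipliers on overlapping intervals in Theorem 1 comes from [3]. Proving optimality through a field of extremals without conjugate points is classical [8]. The twist condition is modeled on Aubry–Mather theory [9]. The use of Sard's theorem for generic nondegeneracy and uniqueness is also standard, see [10], [11]. The new step is to show that the limiting safe set supplies such a field and excludes conjugate points.

Section II defines the problem and the regularity conditions. Section III recalls the controller and proves convergence and local optimality. Section IV treats two examples. Sections V and VI discuss the scope of the results, and the Appendix constructs the exceptional set of initial states.

## II. PROBLEM DEFINITION

We consider the constrained system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^m, \tag{1}$$
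with the target equilibrium at the origin. A *trajectory* is a sequence $\mathbf z=(z_t)_{t\ge0}$, $z_t=(x_t,u_t)$, that obeys the dynamics. It is *feasible* if it also obeys the constraints. A *segment* is a finite piece of a trajectory. With $J_t(\mathbf z)=\sum_{k\ge t}h(z_k)$ and $J=J_0$, the task is
$$\min\{J(\mathbf z):\ \mathbf z\text{ feasible},\ x_0=x_S\}. \tag{2}$$

**Assumption 1.** The functions $f$ and $h$ are $C^2$ on $\mathbb R^{n+m}$ and vanish at the origin. The set $\mathcal X$ is closed, $\mathcal U$ is a convex polyhedron, and each contains the origin in its interior. For some $\alpha>0$ we have $h(z)\ge\alpha|z|^2$ on $\mathcal X\times\mathcal U$. The horizon satisfies $N\ge2$, and the linearization of (1) at the origin reaches every state in $N-1$ steps.

In particular $\nabla h(0)=0$ and $\nabla^2h(0)\succeq2\alpha I$. A feasible trajectory has finite cost exactly when it lies in $\ell^2$. We write $\|\cdot\|$ for the $\ell^2$ norm, and trajectories always converge in this norm unless stated otherwise.

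**Definition 1 (strict local minimizer).** A feasible $\mathbf z\in\ell^2$ with $x_0=x_S$ is a *strict local minimizer* of (2) if there are $c,\varepsilon>0$ such that
$$J(\hat{\mathbf z})\ge J(\mathbf z)+c\|\hat{\mathbf z}-\mathbf z\|^2$$
for all feasible $\hat{\mathbf z}\in\ell^2$ with $\hat x_0=x_S$ and $\|\hat{\mathbf z}-\mathbf z\|_\infty\le\varepsilon$.

### A. Sampled Safe Set and Iteration Cost

Let $\mathbf z^j$ be the trajectory of iteration $j$, so that $J(\mathbf z^j)$ is the iteration cost. The safe set and terminal cost are
$$\mathcal{SS}^j=\{0\}\cup\{x^i_t:\ i\le j,\ t\ge0\},\qquad Q^j(x)=\min\{J_t(\mathbf z^i):\ i\le j,\ x^i_t=x\},$$
with $Q^j(0)=0$ and $Q^j=+\infty$ outside $\mathcal{SS}^j$. These are the objects of [1] with the target point added, so that the safe set is closed and minima are attained.

### B. Regular Trajectories

For $u\in\mathcal U$, let $F(u)$ be the smallest face of $\mathcal U$ containing $u$. For a face $F$, let $L(F)$ be the linear space parallel to $F$. Thus $L(F(u))$ consists of the unsaturated input directions. Note that $F(u')\supseteq F(u)$ for all $u'\in\mathcal U$ near $u$.

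Along a trajectory, set $A_t=D_xf(z_t)$, $B_t=D_uf(z_t)$ and $L_t=L(F(u_t))$. A *variation* is a sequence $\eta_t=(\eta^x_t,\eta^u_t)$ satisfying
$$\eta^x_{t+1}=A_t\eta^x_t+B_t\eta^u_t .$$
The segment from time $s$ to time $t$ is *controllable* if the variations with $\eta^x_s=0$ and $\eta^u_k\in L_k$ attain every value of $\eta^x_t\in\mathbb R^n$.

**Definition 2 (regular trajectory, bridge).** A feasible trajectory is *regular* if, for all $t\ge1$, $x_t\in\operatorname{Int}\mathcal X$ and the segment from $t$ to $t+N-1$ is controllable. A *bridge* is a feasible controllable segment of $N$ steps whose intermediate states lie in $\operatorname{Int}\mathcal X$. The sum of the $N$ stage costs of a bridge $\beta$ is denoted by $h(\beta)$.

For linear systems, regularity follows from the LICQ condition of [3]. We use three elementary facts.

* **(R1)** Any $N$ consecutive steps of a regular trajectory form a bridge. A feasible segment close enough to a bridge is a bridge.
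* **(R2)** Let $\Phi(x,\mathbf u)$ be the state reached from $x$ with the $N$ inputs $\mathbf u$. Fix a bridge, and let $(x,\mathbf u,y)$ be close to its initial state, inputs and final state. Then there is $\mathbf w\in\prod_kL_k$ with $\Phi(x,\mathbf u+\mathbf w)=y$ and $|\mathbf w|\le C|y-\Phi(x,\mathbf u)|$. This is the implicit function theorem. In particular, the endpoints of a bridge can be moved to nearby points of $\mathcal X$ with a small change in cost.
* **(R3)** Let the segment from $s$ to $t$ be controllable. If $\mu_k=A_k^\top\mu_{k+1}$ for $s<k<t$ and $B_k^\top\mu_{k+1}\perp L_k$ for $s\le k<t$, then $\mu_t=0$. Indeed, $\mu_t$ is orthogonal to every attainable $\eta^x_t$.

### C. Extremals

Let $H(z,p)=h(z)+p^\top f(z)$. A feasible $\mathbf z\in\ell^2$ is an *extremal* if there is a costate sequence $\mathbf p\in\ell^2$ such that, for all $t\ge0$,
$$p_t=\nabla_xH(z_t,p_{t+1}),\qquad \nabla_uH(z_t,p_{t+1})^\top(u-u_t)\ge0\quad\forall u\in\mathcal U. \tag{3}$$
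We write $g_t=\nabla_uH(z_t,p_{t+1})$ and $H_t=\nabla_z^2H(z_t,p_{t+1})$, with blocks $H^{xx}_t,H^{xu}_t,H^{ux}_t,H^{uu}_t$. For a face $F$ and a basis matrix $Z$ of $L(F)$, define
$$M_t(F)=\begin{bmatrix}A_t&B_tZ\\ Z^\top H^{ux}_t&Z^\top H^{uu}_tZ\end{bmatrix}.$$

**Definition 3 (twisted, unbranched).** An extremal is *twisted* if $M_t(F)$ is nonsingular for every $t$ and every face $F$ containing $u_t$. It is *unbranched* if, for every $t$, the pair $(u_t,p_{t+1})$ is the only solution of (3) in $\mathcal U\times\mathbb R^n$ for the given $(x_t,p_t)$.

**Remark 1.** Suppose that
$$f=f_0(x)+Bu,\qquad h=\ell(x)+r(u),\qquad \det Df_0\ne0\ \text{ and }\ \nabla^2r\succ0\ \text{ everywhere}. \tag{4}$$
Then every extremal is twisted, because $M_t(F)$ is block triangular with nonsingular diagonal blocks. It is also unbranched. The first relation in (3) determines $p_{t+1}$, and the second says that $u_t$ minimizes the strictly convex function $r(u)+p_{t+1}^\top Bu$ over $\mathcal U$. No convexity of $\ell$ is needed.

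## III. LMPC ANALYSIS

We first recall the controller and show that its trajectories stay in a compact set. We then study their limit points to first and second order.

### A. LMPC Formulation

At iteration $j\ge1$ and state $x$, the LMPC solves
$$V^j(x)=\min\Big\{\sum_{k=0}^{N-1}h(x_k,u_k)+Q^{j-1}(x_N):\ x_0=x,\ \text{(1) holds for }0\le k<N\Big\} \tag{5}$$
and applies the first input of a global minimizer. Ties may be broken arbitrarily. Iteration $j$ starts from a state $\xi^j$. The choice $\xi^j=x_S$ for all $j$ is the protocol of [1], which we call the *fixed start*.

**Assumption 2.** The trajectory $\mathbf z^0$ is feasible with finite cost, and $V^1(\xi^j)\le\bar J<\infty$ for all $j\ge1$.

For the fixed start this holds with $\bar J=J(\mathbf z^0)$. If $\mathbf z^0$ starts at $x_S$ and its first $N$ steps form a bridge, (R2) shows that it holds with $\bar J=J(\mathbf z^0)+1$ whenever all $\xi^j$ lie in a small neighborhood of $x_S$.

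### B. Recursive feasibility and stability

**Lemma 1.** *Let Assumptions 1–2 hold. Then (5) has a minimizer at every time of every iteration, and for $j\ge1$*
$$J_t(\mathbf z^j)\le V^j(x^j_t),\qquad \alpha|z^j_t|^2\le\bar J\gamma^t, \tag{6}$$
*where $\gamma\in(0,1)$ depends only on $\bar J$, $N$ and the problem data. Moreover, $J(\mathbf z^j)\le J(\mathbf z^i)$ whenever $i<j$ and $x^i_0=x^j_0$.*

**Proof:** We use induction on $j$. The stored trajectories tend to zero, so $\mathcal{SS}^{j-1}$ is compact and its nonzero points are isolated. Hence $Q^{j-1}$ is lower semicontinuous. By the growth of $h$, problem (5) has a minimizer whenever it is feasible. At time zero, $V^j(\xi^j)\le V^1(\xi^j)\le\bar J$.

As in [1], shift an optimal plan and append the next step of the stored trajectory that attains its terminal cost, or the zero input if the plan ends at the origin. This gives
$$V^j(x^j_{t+1})\le V^j(x^j_t)-h(z^j_t). \tag{7}$$
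Feasibility and the first inequality in (6) follow.

The zero segment is a bridge, so (R2) gives $V^j(x)\le C|x|^2$ near the origin, uniformly in $j$. Therefore there is $\Gamma>\alpha$ such that $V^j(x)\le\Gamma|x|^2$ whenever $V^j(x)\le\bar J$. With $\gamma=1-\alpha/\Gamma$, inequality (7) yields $\alpha|z^j_t|^2\le V^j(x^j_t)\le\bar J\gamma^t$. Finally, the first $N$ steps of $\mathbf z^i$ show that $V^j(x_0^i)\le J(\mathbf z^i)$. ∎

Let $\mathcal K$ be the set of feasible trajectories with $\alpha|z_t|^2\le\bar J\gamma^t$ for all $t$. It is compact in $\ell^2$, and each $J_t$ is continuous on it. There is a time $T$ after which all trajectories of $\mathcal K$ lie in the interior of the constraints and their $(N-1)$-step reachability maps have uniformly bounded right inverses. Regularity is thus a condition on finitely many segments, and it is an open property in $\mathcal K$.

A *limit trajectory* is a cluster point of $(\mathbf z^j)$. We denote by $\mathcal Z(\xi)$ the set of limit trajectories that start at $\xi$, and by $\Omega$ the set of cluster points of $(\xi^j)$. By compactness, $\mathcal Z(\xi)\ne\emptyset$ exactly when $\xi\in\Omega$.

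### C. Convergence properties

**Lemma 2.** *Let $\mathbf z\in\mathcal K$ be regular. At most one sequence $\mathbf p$ satisfies (3), and it lies in $\ell^2$. If extremals $\tilde{\mathbf z}^i\in\mathcal K$ converge to $\mathbf z$, then $\mathbf z$ is an extremal and the costates converge in $\ell^2$.*

**Proof:** Let $t\ge N$ and $s=t-N+1$. Condition (3) implies $g_k\perp L_k$. For a variation with $\eta^x_s=0$ and $\eta^u_k\in L_k$, summing (3) therefore gives
$$p_t^\top\eta^x_t=-\sum_{k=s}^{t-1}\nabla h(z_k)^\top\eta_k. \tag{8}$$
By controllability this determines $p_t$, and (3) then determines $p_{N-1},\dots,p_0$. For $s\ge T$ it also gives $|p_t|\le C\sum_{k=s}^{t-1}|z_k|$, with $C$ uniform over $\mathcal K$. Hence $\mathbf p\in\ell^2$.

For large $i$ we have $L_k\subseteq L(F(\tilde u^i_k))$. Thus (8) holds along $\tilde{\mathbf z}^i$ with the same input spaces $L_k$, and each $\tilde p^i_t$ converges. The uniform tail bound gives convergence in $\ell^2$, and (3) passes to the limit. ∎

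We say that an ordered pair $(\mathbf z,\tilde{\mathbf z})$ *has no shortcut* if, for every $t\ge0$ and every bridge $\beta$ from $x_t$ to $\tilde x_{t+N}$,
$$J_t(\mathbf z)\le h(\beta)+J_{t+N}(\tilde{\mathbf z}). \tag{9}$$

**Lemma 3.** *Under Assumptions 1–2, every ordered pair of limit trajectories has no shortcut. The two trajectories may coincide or start at different states.*

**Proof:** Choose indices $i_k<j_k$ with $\mathbf z^{i_k}\to\tilde{\mathbf z}$ and $\mathbf z^{j_k}\to\mathbf z$. By (R2) there are feasible segments $\beta_k\to\beta$ from $x^{j_k}_t$ to $x^{i_k}_{t+N}$. The latter point is in the safe set at iteration $j_k$. Hence
$$J_t(\mathbf z^{j_k})\le V^{j_k}(x_t^{j_k})\le h(\beta_k)+J_{t+N}(\mathbf z^{i_k}).$$
Letting $k\to\infty$ proves (9). ∎

**Theorem 1.** *Consider system (1) in closed loop with the LMPC (5), and let Assumptions 1–2 hold. Then every regular limit trajectory is an extremal.*

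**Proof:** Apply Lemma 3 with $\tilde{\mathbf z}=\mathbf z$. By (R1), the segment from $t$ to $t+N$ locally minimizes the cost over $\mathbf u\in\mathcal U^N$ subject to $\Phi(x_t,\mathbf u)=x_{t+N}$. The derivative of $\Phi$ maps the feasible input directions onto $\mathbb R^n$, so the Lagrange multiplier rule applies. It gives vectors $p^{(t)}_{t+1},\dots,p^{(t)}_{t+N}$ that satisfy the equality in (3) at the times $t<k<t+N$ and the inequality at the times $t\le k<t+N$.

The difference $p^{(t)}-p^{(t+1)}$ satisfies the hypotheses of (R3) on the segment from $t+1$ to $t+N$. It therefore vanishes at all common indices $t+2,\dots,t+N$. So the vectors $p^{(t)}_k$ do not depend on $t$. Together with $p_0=\nabla_xH(z_0,p_1)$ they satisfy (3) at all times, and $\mathbf p\in\ell^2$ by Lemma 2. ∎

**Remark 2.** If $f$ is linear and $h$ is convex, an extremal is a global minimizer. With the fixed start, one regular limit trajectory then implies that $J(\mathbf z^j)$ decreases to the optimal value of (2), in agreement with [3].

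To go further we need to know how extremals depend on the initial state. A *pattern* is a sequence of nonempty faces $\sigma=(F_t)$ with $F_t=\mathcal U$ for all large $t$. A *$\sigma$-solution* is a pair $(\mathbf z,\mathbf p)\in\ell^2$ such that, for all $t$,
$$x_{t+1}=f(z_t),\quad p_t=\nabla_xH(z_t,p_{t+1}),\quad u_t\in\operatorname{aff}F_t,\quad g_t\perp L(F_t).$$
It is *twisted* if every $M_t(F_t)$ is nonsingular. A twisted extremal is a twisted solution for the pattern $(F(u_t))$.

A *$\sigma$-Jacobi field* is a pair $(\eta,\pi)\in\ell^2$ in which $\eta$ is a variation with $\eta^u_t\in L(F_t)$ and
$$\pi_t=H^{xx}_t\eta^x_t+H^{xu}_t\eta^u_t+A_t^\top\pi_{t+1}, \tag{10a}$$
$$e_t:=H^{ux}_t\eta^x_t+H^{uu}_t\eta^u_t+B_t^\top\pi_{t+1}\ \perp\ L(F_t). \tag{10b}$$
If $M_t(F_t)$ is nonsingular, these equations at time $t$ give
$$(\eta^x_t,\pi_t)=0\iff(\eta^x_{t+1},\pi_{t+1})=0,\qquad\text{and in that case }\eta^u_t=0. \tag{11}$$
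To see this, write $\eta^u_t=Zw$. The left condition gives $M_t(F_t)^\top(\pi_{t+1},w)=0$, and the right condition gives $M_t(F_t)(\eta^x_t,w)=0$.

**Lemma 4.** *Under Assumption 1 there is a Lebesgue null set $E\subset\mathbb R^n$, depending only on $f$, $h$ and $\mathcal U$, such that the following holds for every $x_S\notin E$.*

*(a) Let $(\mathbf z,\mathbf p)$ be a twisted $\sigma$-solution starting at $x_S$. For each $v\in\mathbb R^n$ there is exactly one $\sigma$-Jacobi field with $\eta^x_0=v$. The $\sigma$-solutions near $(\mathbf z,\mathbf p)$ form the graph of a $C^1$ function of the initial state, and this Jacobi field is its derivative in the direction $v$.*

*(b) If the same pair is a twisted solution for two patterns, the Jacobi fields in (a) are the same for both.*

*(c) Two twisted solutions, of any patterns, that start at $x_S$ and have the same cost have the same $p_0$.*

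The proof is given in the Appendix.

**Assumption 3.** Every trajectory in $\mathcal Z(x_S)$ is regular and, as an extremal, twisted and unbranched.

Under (4), only regularity has to be checked.

**Theorem 2.** *Consider system (1) in closed loop with the LMPC (5). Let Assumptions 1–3 hold and let $x_S\in\Omega\setminus E$. Then $\mathcal Z(x_S)$ consists of a single extremal $\mathbf z^\infty$, and $\mathbf z^j\to\mathbf z^\infty$ along every subsequence with $\xi^j\to x_S$. With the fixed start, the whole sequence converges.*

**Proof:** Let $\mathbf z,\tilde{\mathbf z}\in\mathcal Z(x_S)$. The first $N$ steps of $\tilde{\mathbf z}$ form a bridge from $x_0$ to $\tilde x_N$, so Lemma 3 gives $J(\mathbf z)\le J(\tilde{\mathbf z})$. By symmetry the costs are equal. Lemma 4(c) then gives $p_0=\tilde p_0$. Since $\mathbf z$ is unbranched, induction on $t$ shows that $\mathbf z=\tilde{\mathbf z}$. Convergence follows from the compactness of $\mathcal K$. ∎

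### D. Local optimality

We now ask that the recurring initial states approach $x_S$ from every direction.

**Assumption 4.** For every unit vector $v$ there are points $\zeta_i\in\Omega\setminus\{x_S\}$ such that $\zeta_i\to x_S$ and $(\zeta_i-x_S)/|\zeta_i-x_S|\to v$.

Since $\Omega$ is closed, this implies $x_S\in\Omega$. The restarts may be arbitrarily close to $x_S$ and may occupy an arbitrarily sparse infinite set of iterations.

**Theorem 3.** *Consider system (1) in closed loop with the LMPC (5). Let Assumptions 1–4 hold and let $x_S\notin E$. Then the limit $\mathbf z^\infty$ of Theorem 2 is a strict local minimizer of the infinite horizon problem (2).*

**Proof:** Write $\mathbf z=\mathbf z^\infty$ and let $\mathbf p$ be its costate.

*Step 1: neighboring extremals.* We claim the following property.

> **(P)** For every $v\in\mathbb R^n$ there are positive numbers $\varepsilon_i\to0$ and extremals $\tilde{\mathbf z}^i\in\mathcal K$ such that $\tilde{\mathbf z}^i\to\mathbf z$, $(\tilde x^i_0-x_S)/\varepsilon_i\to v$, and $(\mathbf z,\tilde{\mathbf z}^i)$ has no shortcut.

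For $v=0$, take $\tilde{\mathbf z}^i=\mathbf z$. For $v\ne0$, take the points $\zeta_i$ of Assumption 4 for the direction $v/|v|$. Set $\varepsilon_i=|\zeta_i-x_S|/|v|$ and choose $\tilde{\mathbf z}^i\in\mathcal Z(\zeta_i)$. The limit trajectories form a compact set and $\mathcal Z(x_S)=\{\mathbf z\}$, so $\tilde{\mathbf z}^i\to\mathbf z$. For large $i$ these trajectories are regular, hence extremals by Theorem 1. Lemma 3 completes the proof of (P).

The remaining steps use only (P), the condition $x_S\notin E$, and the fact that $\mathbf z\in\mathcal K$ is a regular twisted extremal.

*Step 2: the second variation.* Define
$$\mathcal L(\mathbf z,\mathbf p)=\sum_{t\ge0}\big[H(z_t,p_{t+1})-p_t^\top x_t\big],\qquad q(\eta,\omega)=\sum_{t\ge0}\eta_t^\top H_t\,\omega_t, \tag{12}$$
and write $q(\eta)=q(\eta,\eta)$. On trajectories, $\mathcal L=J-p_0^\top x_0$. For a trajectory $\mathbf z+d\in\ell^2$ starting at $x_S$, Taylor's formula for $\mathcal L(\cdot,\mathbf p)$ gives
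$$J(\mathbf z+d)-J(\mathbf z)=\sum_tg_t^\top d^u_t+\tfrac12q(d)+o(1)\|d\|^2, \tag{13}$$
where $o(1)\to0$ as $\|d\|_\infty\to0$. Since $H_t\to\nabla^2h(0)$, we may enlarge $T$ so that $H_t\succeq\alpha I$ for $t\ge T$.

By (3), the set $F^+_t=\{u\in\mathcal U:g_t^\top(u-u_t)=0\}$ is a face of $\mathcal U$. Let $C_t$ be the cone generated by $F^+_t-u_t$. Then $C_t+L_t=C_t$, and $u_t+w\in F_t^+$ for all sufficiently small $w\in C_t$.

Call a pattern *admissible* if $F(u_t)\subseteq F_t\subseteq F^+_t$ for all $t$. The pair $(\mathbf z,\mathbf p)$ is a twisted solution for every admissible pattern. By Lemma 4(a)–(b), all these patterns have the same Jacobi field $(\delta\mathbf z(v),\delta\mathbf p(v))$ with $\delta x_0(v)=v$, and this field is linear in $v$. The smallest pattern shows that $\delta u_t(v)\in L_t$. The largest shows that (10b) holds with $F_t=F^+_t$.

If $(\eta,\pi)$ satisfies (10a) at time $k$ and $\omega$ is a variation, then
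$$\eta_k^\top H_k\omega_k=e_k^\top\omega^u_k+\pi_k^\top\omega^x_k-\pi_{k+1}^\top\omega^x_{k+1}. \tag{14}$$
Consequently, every variation $\omega\in\ell^2$ with $\omega^u_k\in L(F^+_k)$ satisfies
$$\sum_{k\ge t}\delta z_k(v)^\top H_k\omega_k=\delta p_t(v)^\top\omega^x_t. \tag{15}$$

Let $\mathcal C_s$ be the cone of variations $\eta\in\ell^2$ with $\eta_k=0$ for $k<s$, $\eta^x_s=0$, and $\eta^u_k\in C_k$ for all $k$. Let $\mathcal S_s$ consist of those $\eta\in\mathcal C_s$ that coincide with some $\delta\mathbf z(v)$ from time $s+N$ on.

*Step 3: $q\ge0$ on $\mathcal S_s$ for every $s\ge0$.* Let $\eta\in\mathcal S_s$ have tail $\delta\mathbf z(v)$, and take $\varepsilon_i$ and $\tilde{\mathbf z}^i$ from (P). Only finitely many patterns $(F(\tilde u^i_t))_t$ occur in $\mathcal K$, so along a subsequence they all equal one pattern $\sigma=(F_t)$. The costates converge by Lemma 2. In the limit $u_t\in F_t$ and $g_t\perp L(F_t)$, so $\sigma$ is admissible. Lemma 4(a) now gives
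$$(\tilde{\mathbf z}^i-\mathbf z)/\varepsilon_i\to\delta\mathbf z(v).$$

The inputs $u_k+\varepsilon_i\eta^u_k$, $s\le k<s+N$, therefore steer $x_s$ to $\tilde x^i_{s+N}+o(\varepsilon_i)$. By (R2), corrections in $L_k$ of size $o(\varepsilon_i)$ remove the error. For large $i$ the corrected inputs lie in $F_k^+$, and by (R1) the corrected segment is a bridge.

Let $\hat{\mathbf z}^i$ follow $\mathbf z$ until time $s$, then this bridge, and then $\tilde{\mathbf z}^i$. By (9), $J(\hat{\mathbf z}^i)\ge J(\mathbf z)$. By construction, $(\hat{\mathbf z}^i-\mathbf z)/\varepsilon_i\to\eta$. All inputs of $\hat{\mathbf z}^i$ lie in the faces $F^+_k$, so the linear term of (13) vanishes. Dividing (13) by $\varepsilon_i^2$ gives $q(\eta)\ge0$.

*Step 4: $q>0$ on $\mathcal C_0\setminus\{0\}$.* We prove the following two statements by backward induction on $t$:

* $(\mathrm a_t)$ $q>0$ on $\mathcal C_t\setminus\{0\}$;
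* $(\mathrm b_t)$ the map $v\mapsto\delta x_t(v)$ is invertible.

Statement $(\mathrm a_T)$ holds by the choice of $T$.

We first show that $(\mathrm a_t)$ implies $(\mathrm b_t)$ for $t\ge1$. Suppose $\delta x_t(v)=0$. The sequence that equals zero before $t$ and $\delta\mathbf z(v)$ from $t$ on lies in $\mathcal C_t$. By (15), $q$ vanishes on it, so $\delta z_k(v)=0$ for $k\ge t$. Equations (10) and (R3) then give $\delta p_{t+N-1}(v)=0$. Applying (11) backward in time gives $v=0$.

Next we show that $(\mathrm a_{t+1})$ and $(\mathrm b_{t+1})$ imply $(\mathrm a_t)$. Let $\eta\in\mathcal C_t$, and choose $v$ with $\delta x_{t+1}(v)=\eta^x_{t+1}$. Define
$$\theta_k=\eta_k\quad(k\le t),\qquad\theta_k=\delta z_k(v)\quad(k>t).$$
Then $\eta-\theta\in\mathcal C_{t+1}$, and (15) gives $q(\theta,\eta-\theta)=0$. Thus
$$q(\eta)=q(\theta)+q(\eta-\theta).$$
Put $s=\max\{0,t+1-N\}$. We have $\theta\in\mathcal S_s$, so $q(\theta)\ge0$ by Step 3. In view of $(\mathrm a_{t+1})$, it remains to prove that $q(\theta)=0$ forces $\theta=0$.

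Assume $q(\theta)=0$. Let $\sigma=(F_k)$ be the admissible pattern with $F_t=F(u_t+\varepsilon\theta^u_t)$, for a small $\varepsilon>0$, and $F_k=F(u_k)$ for $k\ne t$. Choose arbitrary inputs $\omega^u_k\in L(F_k)$ for $s\le k\le t$. Let $\omega$ be the variation that vanishes before $s$, has $\omega^x_s=0$, uses these inputs, and equals some $\delta\mathbf z(v')$ from time $t+1$ on. Such a $v'$ exists by $(\mathrm b_{t+1})$.

The point $u_t+\varepsilon\theta^u_t$ lies in the relative interior of $F_t$, and $t+1\le s+N$. Hence $\theta+\tau\omega\in\mathcal S_s$ for all small $\tau$ of either sign. Step 3 then implies $q(\theta,\omega)=0$.

Set $\pi_k=\delta p_k(v)$ for $k>t$, and define $\pi_t,\dots,\pi_s$ by (10a) applied to $\theta$. With $e_k$ computed from $(\theta,\pi)$, equations (14) and (15) give
$$0=q(\theta,\omega)=\sum_{k=s}^te_k^\top\omega^u_k.$$
The inputs $\omega^u_k\in L(F_k)$ were arbitrary, so $(\theta,\pi)$ satisfies the $\sigma$-Jacobi equations at all times $k\ge s$. There are two cases.

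* If $s=0$, then $(\theta,\pi)$ is a $\sigma$-Jacobi field with $\theta^x_0=0$. It vanishes by Lemma 4(a).
* If $s\ge1$, then $t=s+N-1$ and $\theta_k=0$ for $s\le k<t$. By (R3), $\pi_t=0$. Since also $\theta^x_t=0$, (11) gives $\theta^u_t=0$. Then $\delta x_{t+1}(v)=0$, so $v=0$ and $\theta=0$.

This completes the induction.

*Step 5: quadratic growth.* Suppose that Definition 1 fails. Then there are feasible trajectories $\mathbf z+\varepsilon_id^i$ starting at $x_S$ with
$$\varepsilon_i>0,\quad\|d^i\|=1,\quad\|\varepsilon_id^i\|_\infty\to0,\quad J(\mathbf z+\varepsilon_id^i)-J(\mathbf z)\le\varepsilon_i^2/i.$$
Along a subsequence, $d^i$ converges entrywise to some $d\in\ell^2$. By (13),
$$\varepsilon_i^{-1}\sum_tg_t^\top d^{i,u}_t+\tfrac12q(d^i)\le o(1), \tag{16}$$
and every term of the sum is nonnegative by (3). Hence $\limsup q(d^i)\le0$.

If $d=0$, the bound $H_t\succeq\alpha I$ for $t\ge T$ gives $\liminf q(d^i)\ge\alpha$, a contradiction. If $d\ne0$, then $\varepsilon_i\to0$, and $d$ is a variation with $d^x_0=0$. Each $d^u_t$ lies in the closed cone generated by $\mathcal U-u_t$. Since $q(d^i)$ is bounded, (16) gives $g_t^\top d^u_t=0$. Thus $d\in\mathcal C_0$. Fatou's lemma, applied to the terms with $t\ge T$, gives $q(d)\le0$. This contradicts Step 4. ∎

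**Remark 3.** The unbranched property is used only to prove that $\mathcal Z(x_S)$ is a single trajectory. If that is assumed instead, in the spirit of [1], then regularity and twist can replace Assumption 3 in Theorem 3.

## IV. EXAMPLES

### A. Unconstrained systems with finitely many restart states

For the following class, nothing has to be assumed about the limit.

**Theorem 4.** *Let Assumptions 1–2 and (4) hold, with $\mathcal X=\mathbb R^n$ and $\mathcal U=\mathbb R^m$. Suppose that every segment of $N-1$ steps is controllable. Then Assumption 3 holds at every $x_S$.*

*Moreover, for each $x_S\notin E$ and each $\bar J$ there is $\rho>0$, independent of $\mathbf z^0$ and $(\xi^j)$, with the following property. If $x_S\in\Omega$, and for every unit vector $v$ some $\zeta\in\Omega$ satisfies*
$$0<|\zeta-x_S|\le\rho,\qquad\Big|\frac{\zeta-x_S}{|\zeta-x_S|}-v\Big|\le\rho, \tag{17}$$
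*then $\mathbf z^\infty$ is a strict local minimizer of (2). In particular, it suffices to cycle through $x_S$ and a suitable finite set of nearby states.*

**Proof:** Every trajectory is regular, so Assumption 3 follows from Theorem 1 and Remark 1. By Lemma 2, the extremals in $\mathcal K$ form a compact set. By Lemmas 2 and 4(a), those that start at $x_S$ are isolated from one another, so they are finite in number.

Suppose that no $\rho$ works. For each $i$, take an execution of the LMPC that satisfies the hypotheses with $\rho=1/i$ and whose limit from $x_S$ is not a strict local minimizer. All these executions share the set $\mathcal K$. Along a subsequence, they have the same limit $\mathbf z$. We verify (P) for $\mathbf z$. The case $v=0$ is Lemma 3.

For $v\ne0$, choose in the $i$-th execution a point $\zeta_i$ satisfying (17) for $v/|v|$, and a limit trajectory $\tilde{\mathbf z}^i$ starting at $\zeta_i$. By Lemma 3, neither $(\mathbf z,\tilde{\mathbf z}^i)$ nor $(\tilde{\mathbf z}^i,\mathbf z)$ has a shortcut. Along a further subsequence, $\tilde{\mathbf z}^i$ converges to an extremal $\tilde{\mathbf z}$ starting at $x_S$.

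By (R2), the first $N$ steps of $\tilde{\mathbf z}$ can be perturbed into a bridge from $x_S$ to $\tilde x^i_N$. Passing to the limit in (9) gives $J(\mathbf z)\le J(\tilde{\mathbf z})$. Perturbing the first $N$ steps of $\mathbf z$ into a bridge from $\zeta_i$ to $x_N$ gives the reverse inequality. As in Theorem 2, equality of the costs implies $\tilde{\mathbf z}=\mathbf z$.

Thus (P) holds with $\varepsilon_i=|\zeta_i-x_S|/|v|$. Steps 2–5 of the proof of Theorem 3 show that $\mathbf z$ is a strict local minimizer, a contradiction. ∎

As an instance, consider a mechanical system with position $y$ and velocity $w$:
$$y_{t+1}=y_t+\tau w_t,\qquad w_{t+1}=w_t+\tau\big(\psi(y_t)+u_t\big),\qquad h=\ell(y,w)+|u|^2.$$
Let $\psi$ and $\ell$ be $C^2$ and vanish at the origin, with $\tau>0$, $\tau^2\sup\|D\psi\|<1$ and $\ell(x)\ge\alpha|x|^2$. Then $\det Df_0=\det(I-\tau^2D\psi)\ne0$, and every two-step segment is controllable. Theorem 4 applies with $N=3$, however long the maneuver is. This covers a pendulum, and a point mass with smooth nonconvex obstacle penalties.

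### B. A saddle for every horizon

**Theorem 5.** *For every $N\ge2$ there is a problem in the class of Theorem 4, with $n=m=2$, and a nonempty open set of states $x_S$ with the following property. For a suitable $\mathbf z^0$ starting at $x_S$, the LMPC with the fixed start gives $\mathbf z^j=\mathbf z^0$ for all $j$. Yet the cost of $\mathbf z^0$ can be lowered by arbitrarily small feasible perturbations that are supported on a finite interval and keep $x_0=x_S$.*

**Proof:** Write $x=(a,b)$, $\kappa=1/N^2$ and $\chi(s)=s^2/(1+s^2)$. Take
$$x_{t+1}=x_t+u_t,\qquad h=|u|^2+\ell(x),\qquad\ell(a,b)=a^2+b^2-(1+\kappa)\chi(\kappa a)\chi(b).$$
Since $\chi(s)\le|s|/2$, we have $h\ge\frac34|z|^2$. The other structural hypotheses of Theorem 4 are immediate.

*Short segments.* The bounds $0\le\chi\le1$, $|\chi'|\le1$ and $|\chi''|\le2$ give $\ell_{aa}\ge1$, $|\ell_{ab}|\le2\kappa$ and $\ell_{bb}\ge-2\kappa$. Hence $\nabla^2\ell\succeq-3\kappa I$. For vectors with $y_0=y_N=0$, the discrete Poincaré inequality reads
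$$\sum_k|y_{k+1}-y_k|^2\ge4\sin^2\!\big(\tfrac{\pi}{2N}\big)\sum_k|y_k|^2\ge4\kappa\sum_k|y_k|^2.$$
So the cost of an $N$-step segment with fixed endpoints is strictly convex in its intermediate states. By the symmetry $b\mapsto-b$, the optimal segment between two points of the axis $b=0$ lies on that axis.

*A saddle on the axis.* On the axis the problem is linear-quadratic. Its unique optimal trajectory $\mathbf z^*$ from $(a_0,0)$, $a_0>0$, has $x^*_t=(\lambda^ta_0,0)$ with $\lambda=(3-\sqrt5)/2$. By symmetry, $\mathbf z^*$ is a stationary point of $J$ as a function of $(x_t)_{t\ge1}\in\ell^2$.

The Hessian at $\mathbf z^*$ decouples. Its $a$-block is uniformly positive definite. Half of its $b$-block is the form
$$\sum_{t\ge0}(y_{t+1}-y_t)^2+\sum_{t\ge1}\big[1-(1+\kappa)\chi(\kappa\lambda^ta_0)\big]y_t^2,\qquad y_0=0. \tag{18}$$
On the indicator sequence of $\{1,\dots,3N^2\}$, this form tends to $2-3=-1$ as $a_0\to\infty$.

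The operator in (18) is a compact perturbation of an operator $\succeq I$, and the form decreases strictly with $a_0$. By the min–max principle, each of its ordered eigenvalues below $1$ vanishes for at most one $a_0$. Fix a large $a_0$ outside this countable set. The Hessian is then invertible and has a negative direction of finite support. The implicit function theorem gives stationary trajectories $\mathbf z(\xi)\to\mathbf z^*$ starting at $\xi\to x^*_0$. For $\xi$ near $x_0^*$ they have the same negative direction.

*The LMPC reproduces $\mathbf z(\xi)$.* Let $x_S=\xi$ and $\mathbf z^0=\mathbf z(\xi)$. We show that, for $\xi$ near $x_0^*$ and all $t$, the only minimizer of (5) at $x_t(\xi)$ for $j=1$ is the next $N$ steps of $\mathbf z(\xi)$. Then $\mathbf z^1=\mathbf z^0$, the stored data do not change, and the theorem follows. Note that any minimizer, followed by its stored tail, is a trajectory from $x_t(\xi)$ with cost at most $J_t(\mathbf z(\xi))$.

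Choose $\delta>0$ such that $h$ is strictly convex on $|z|\le\delta$. There is $T_1$ such that $J_t(\mathbf z(\xi))\le\frac34\delta^2$ for all $t\ge T_1$ and all $\xi$ near $x_0^*$. A trajectory with cost at most $\frac34\delta^2$ stays in this ball. Among trajectories from $x_t(\xi)$ that stay in the ball, the stationary tail of $\mathbf z(\xi)$ is the unique minimizer. This proves the claim for $t\ge T_1$.

Suppose that the claim fails at a fixed $t<T_1$ for a sequence $\xi_i\to x^*_0$. Let the offending minimizers end at $x_{s_i}(\xi_i)$ with terminal cost $J_{s_i}(\mathbf z(\xi_i))$, where $s_i=\infty$ stands for the origin. Along a subsequence, the minimizers converge and $s_i\to s\in\{0,1,\dots,\infty\}$. The limit segment joins $x^*_t$ to $x^*_s$, and together with the tail of $\mathbf z^*$ from time $s$ it costs at most $J_t(\mathbf z^*)$.

The unique optimal segment between these two points lies on the axis, and the tail of $\mathbf z^*$ is uniquely optimal on the axis. Hence the limit segment is the segment of $\mathbf z^*$ from $t$ to $t+N$, and $s=t+N$. So $s_i=t+N$ for large $i$. Strict convexity with fixed endpoints then identifies the minimizer with the stationary segment of $\mathbf z(\xi_i)$, a contradiction. ∎

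**Remark 4.** The open set in Theorem 5 is not contained in $E$, so Assumption 4 cannot be removed from Theorem 3. Strictness of local solutions, as proposed in the remark after [1, Theorem 3], does not replace it. In the example, (5) is strictly convex for each terminal state. Moreover, for $x_S\notin E$ the stationary points of (2) are isolated by Lemma 4(a), so its local minimizers are isolated too.

## V. PRACTICAL CONSIDERATIONS

### A. Generating the restarts

The model is exact, so the iterations with $\xi^j\ne x_S$ can be simulated, as is done in [3] for domain enlargement. The plant then always starts at $x_S$, and its iteration cost is non-increasing by Lemma 1.

Alternatively, the initial states may be drawn independently from a distribution whose support contains an open set $D$, subject to Assumption 2. Almost surely $\Omega\supseteq D$. Theorem 3 then applies simultaneously at every point of $D\setminus E$ at which Assumption 3 holds.

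### B. Limitations

As in [1], each problem (5) is solved globally. The optimality obtained is local. We give no convergence rate and no explicit value of $\rho$. Active state constraints and the discontinuous minimum time cost are not covered. Theorem 5 uses a special initial trajectory, and we do not know whether the fixed start avoids saddles when both $x_S$ and $\mathbf z^0$ are generic.

## VI. CONCLUSIONS

We studied the limit of the LMPC for smooth nonconvex tasks. Regular limit trajectories are extremals. When the limit trajectories are regular, twisted and unbranched, the iterates converge for almost every initial state. With a fixed start the limit can be a saddle. Under the same hypotheses, repeating the task from nearby states in all directions makes the limit a strict local minimizer of the infinite horizon problem, with no change to the control law or its horizon.

## VII. APPENDIX

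**Proof of Lemma 4:** The function $\mathcal L$ in (12) is $C^2$ on $\ell^2$. Indeed, each entry of its gradient is a fixed $C^1$ function of neighboring entries that vanishes at zero, and the second derivatives of $f$ and $h$ are uniformly continuous on bounded sets.

Fix a pattern $\sigma$ and restrict $\mathcal L$ to the affine subspace defined by $u_t\in\operatorname{aff}F_t$, which has finite codimension. The $p_0$-component of the gradient is $-x_0$. Let $G$ denote the remaining components, and let $K$ be the Hessian of the restriction. The zeros of $G$ are the $\sigma$-solutions. The kernel of $DG$ consists of the $\sigma$-Jacobi fields, and $\ker K$ consists of those with $\eta^x_0=0$.

*The operator $K$ is Fredholm.* At the origin, the unrestricted Hessian is
$$K_0=\begin{bmatrix}W&S^*\\S&0\end{bmatrix},\qquad S\eta=\big(-\eta^x_0,\ (A\eta^x_t+B\eta^u_t-\eta^x_{t+1})_{t\ge0}\big),$$
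where $W=\operatorname{diag}(\nabla^2h(0))\succeq2\alpha I$ and $(A,B)$ is the linearization at the origin. A stabilizing feedback shows that $S$ maps onto $\ell^2$, so $K_0$ is invertible.

At any other point of $\ell^2$, the unrestricted Hessian differs from $K_0$ by a banded operator whose entries tend to zero. This difference is compact, so the Hessian is Fredholm. Its compression $K$ to a subspace of finite codimension is Fredholm and self-adjoint. Therefore $DG$ is Fredholm of index $n$.

*Twisted solutions lie on a manifold.* At a twisted solution, let $(\eta,\pi)$ with $\pi_0=0$ be orthogonal to the range of $DG$. Then $K(\eta,\pi)=0$, so $(\eta,\pi)$ is a Jacobi field with $\eta^x_0=\pi_0=0$. It vanishes by (11). Since the range of $DG$ is closed, $DG$ is onto.

The zeros of $G$ at which $DG$ is onto form a second countable $C^1$ manifold $\mathcal M_\sigma$ of dimension $n$. It contains all twisted $\sigma$-solutions, and its tangent vectors are the Jacobi fields.

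*Part (a).* By Sard's theorem, the critical values of a $C^1$ map from a second countable $n$-dimensional manifold to $\mathbb R^n$ form a null set. Apply this to $x_0:\mathcal M_\sigma\to\mathbb R^n$ for each of the countably many patterns, and let $E_1$ be the union of the critical values. For $x_S\notin E_1$, the inverse function theorem gives (a).

*Parts (b) and (c).* Cover the noncritical points of all the manifolds $\mathcal M_\sigma$ by countably many $C^1$ graphs $\xi\mapsto(\mathbf z(\xi),\mathbf p(\xi))$ over open subsets of $\mathbb R^n$. Along a graph,
$$J(\mathbf z(\xi))=\mathcal L(\mathbf z(\xi),\mathbf p(\xi))+p_0(\xi)^\top\xi .$$
Differentiating and using $G=0$ gives $\nabla_\xi J(\mathbf z(\xi))=p_0(\xi)$.

For a real $C^1$ function $\varphi$, the set $\{\varphi=0,\ \nabla\varphi\ne0\}$ is a hypersurface, hence null. For each pair of graphs, apply this on their common domain to the difference of their costs and to the difference of each scalar coordinate. Let $E_2$ be the union of these countably many null sets.

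Outside $E_2$, two graphs that meet have the same derivative, and two graphs with the same cost have the same $p_0$. Thus (a)–(c) hold with $E=E_1\cup E_2$. ∎
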